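\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{When Is Bayesian Inference from AUC Scores Tractable?\\
A Statistical--Computational Gap in Machine Learning Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Many machine learning contests tell a contestant the Area Under the ROC Curve (AUC) of each submission. Whitehill proposed exploiting such scores by Bayesian inference over the test labels, showed that brute force takes exponential time, and left open whether approximate inference can do better. We show that, for $k$ random submissions and $n$ balanced labels, the answer changes abruptly at $k=\frac23 n/\log_2 n$. Below this threshold, a linear formula approximates the posterior means with vanishing relative error. Above it, the scores determine every label. Nevertheless, assuming that Learning With Errors is hard, no efficient contestant can benefit, even from almost three times as many scores: for $1\ll k\le(2-\varepsilon)n/\log_2n$, the best AUC attainable in polynomial time is $\frac12+(1+o(1))\sqrt{k/(\pi n)}$. Thus exact inference reaches AUC $1$ while every efficient method stays at $\frac12+o(1)$. A gap in label recovery persists for adaptive contestants whose ties are broken at random.
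\end{quote}
\end{abstract}

\section{Introduction}
The organizers of a machine learning contest keep the test labels secret, but they usually provide an oracle that scores submissions against those labels. Every score rules out some labelings. Whether this endangers the contest depends on how much the scores reveal, and also on how much of that a contestant can extract in a reasonable time.

For the AUC, Whitehill \cite{W16} described the optimal way to use a score: sum over the labelings that are consistent with it, and resubmit the posterior probabilities of the labels. He proved that this sum has exponentially many terms, and offered that as evidence of intractability. He also named two threats that this evidence does not address, namely approximate inference and multiple queries. Indeed, a long sum can be easy to evaluate, and a sum with one term can be hard to evaluate. We show that both things happen here.

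We study mainly uniformly random submissions, as used in the standard attack on leaderboards \cite{BH}. For $k\to\infty$ exact scores and $n$ balanced hidden labels, our {\bf contributions} are as follows.
\begin{itemize}
\item[(a)] Below $\frac23n/\log_2n$ scores, approximate inference is easy. A weighted average of the submissions, computed in linear time, is asymptotically equal to the posterior mean.
\item[(b)] Above $\frac23n/\log_2n$ scores, just one labeling remains, so exact inference attains AUC $1$.
\item[(c)] Up to $2n/\log_2n$ scores, no polynomial-time method improves on the weighted average, even in the leading constant of its gain. This assumes only the hardness of Learning With Errors (LWE) with a polynomial modulus, which follows from the worst-case quantum hardness of standard lattice problems.
\end{itemize}
The main contribution is (c). We prove all three statements for rounded scores and partly known test sets as well, where the ratio between the two thresholds can be any constant. We then prove a hardness result for adaptive contestants with arbitrary efficiently samplable priors.

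\section{Related Work}
For a single AUC score, Whitehill \cite{W19} later counted the satisfying labelings by dynamic programming, and again asked about multiple queries. Label inference has also been studied for log-loss scores \cite{W17,AKX}, and for ROC curves when most labels are already known \cite{MH}.

Our results also belong to the study of \emph{test set reuse}. Combining $k$ random accuracy queries gives a gain of order $\sqrt{k/n}$ \cite{DFH,BH}, and our linear attack is the AUC version of that method. Description-length arguments bound the gain by $O(\sqrt{k\log n/n})$ \cite{FFH,AS}. Such bounds apply to unbounded contestants, so they say nothing once the labels are determined. Our proof of (b) follows the union bound of Erd\H{o}s and R\'enyi for coin weighing \cite{ER}. A jump like the one from (a) to (b) was established for sparse regression in \cite{RXZ}, also by a second moment method.

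For random linear measurements of a discrete vector, a \emph{hard phase} has been suggested by the failure of particular algorithms, such as message passing \cite{ERK}. Lattice-based hardness is known for sparse regression \cite{GVV}, either with a design covariance built from a lattice basis or with an isotropic design in the regime of many solutions. It is also known for finding vectors that a Gaussian matrix contracts \cite{VV,BRVV}. In our problem the design is uniformly random, the solution is unique, and we determine the best performance of efficient algorithms. We know of no earlier average-case hardness result for inference from AUC scores.

The closest technique is the \emph{lossy function} argument of cryptography \cite{PW,GKPV}, in particular its use by Micciancio and Peikert \cite{MP} for modular sums with binary inputs. It replaces a random matrix by an indistinguishable one that destroys information. Three further difficulties arise here. The rows of our matrix are permutations. The sums are not reduced modulo anything. Finally, the scores do leak information to efficient contestants, and we must determine exactly how much. Our use of base-$q$ digits to handle the second difficulty is related to the observation of \cite{LPS} that the carries of a subset sum behave like LWE noise.

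\section{AUC, Rank Sums, and LWE}
A submission of $n$ distinct guesses defines a \emph{ranking} $r$, which is a permutation of $\{1,\dots,n\}$. If there are $n_0$ negative and $n_1$ positive examples, the number of correctly ordered pairs is $\sum_{i\text{ positive}}r(i)-n_1(n_1+1)/2$. The AUC is this number divided by $n_0n_1$.

We suppose that the labels $y\in\{0,1\}^m$ of the first $m$ examples are hidden and that the others are known. The usual contest has $m=n$. Here $m$ is even, and $y$ is uniform among \emph{balanced} labelings, those with $m/2$ ones. Put $x_i=2y_i-1$. The only unknown part of the score of $r$ is the rank sum
\[
T=r\cdot y=\sum_{i\le m}r(i)y_i .
\]
The oracle rounds the number of correctly ordered pairs down to a multiple of a positive integer $\Delta$, so $\Delta=1$ is the exact oracle. Its answer places $T$ in an interval of $\Delta$ consecutive integers. We call the left endpoint $\langle T\rangle_r$ of this interval the \emph{report}.

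The contestant's \emph{view} consists of $k$ independent uniform rankings $R=(r_1,\dots,r_k)$ and the reports $\langle T_j\rangle_{r_j}$, where $T_j=r_j\cdot y$. The Bayesian attack of \cite{W16} computes $\mu=\E[x\mid\text{view}]$. Finally, the contestant outputs a ranking $\rho$ of the $m$ hidden examples. Its AUC on those examples is
\begin{equation}\label{eq:auc}
\frac12+\frac{w\cdot x}{m},\qquad\text{where } w_i=\frac1m\sum_{i'\le m}\operatorname{sign}(\rho(i)-\rho(i'))\in[-1,1].
\end{equation}

\emph{Efficient} means computable by randomized circuits of polynomial size. \emph{Negligible} means smaller than every inverse polynomial. Two distributions are \emph{indistinguishable} if every bounded efficient function has the same expectation under both, up to a negligible error.

\medskip\noindent{\bf LWE assumption}: Let $b$ and $Q\ge d$ be integers bounded by a polynomial in $d$. Let $C\in\Z_Q^{d\times b}$, $\lambda\in\Z_Q^d$ and $u\in\Z_Q^b$ be uniform. Let $z\in\Z^b$ have independent $N(0,d)$ entries rounded to integers. Then $(C,\,C^\top\lambda+z\bmod Q)$ and $(C,u)$ are indistinguishable.

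\medskip
A polynomial-time distinguisher, for any such modulus, would give a polynomial-time quantum algorithm that approximates the length of the shortest vector of every $d$-dimensional lattice within a polynomial factor \cite{Reg,PRS}. Replacing one vector at a time extends the assumption to polynomially many vectors $C^\top\lambda+z$ with the same $C$ and fresh $\lambda,z$.

Put $s=n\sqrt m$. We use three standard facts.
\begin{itemize}
\item[(F1)] Hoeffding's and Chernoff's inequalities hold for sampling without replacement \cite{H63}. In particular, for fixed balanced $y$ and uniform $r$, we have $P(|T-m(n+1)/4|>cs)\le2e^{-c^2}$. For fixed $v\in[-D,D]^m$ and uniform balanced $y$, we have $P(|v\cdot y-\frac12\sum_i v_i|>cD\sqrt m)\le2e^{-c^2}$. Both are negligible for $c=\ln m$.
\item[(F2)] For uniform $r$, the standardized sum $\sum_{i\le n}c_ir(i)$ is asymptotically normal whenever $\max_i(c_i-\bar c)^2/\sum_i(c_i-\bar c)^2\to0$ \cite{H51}.
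\item[(F3)] A random variable with variance $v$ that takes values in a translate of $\Z$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$.
\end{itemize}

\section{Exploiting Many AUC Scores: The Main Theorem}
Let $\sigma^2=n(n+1)/12$. The \emph{linear attack} standardizes the rankings and the reports, and forms a weighted average:
\begin{equation}\label{eq:linear}
a_{ji}=\frac{r_j(i)-\frac{n+1}2}{\sigma}\ \ (i\le m),\qquad
U_j=\frac{2\langle T_j\rangle_{r_j}-\sum_{i\le m}r_j(i)}{\sigma},\qquad
\hat x=\frac1m\sum_{j=1}^kU_ja_j .
\end{equation}
It then sorts the hidden examples by $\hat x_i$, breaking ties by index.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Let $n,k\to\infty$ with $n^\alpha\le m\le n$ and $\Delta=o(n)$. Put
\[
k_1=\frac{m}{\log_2(n\sqrt m/\Delta)},\qquad k_2=\frac{2m}{\log_2m},
\]
so that $k_1\le k_2$.
\begin{itemize}
\item[(a)] If $k\le(1-\varepsilon)k_1$, then $\E\|\mu\|^2=(1+o(1))k$ and $\E\|\mu-\hat x\|^2=o(k)$. Every contestant has expected AUC at most
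\begin{equation}\label{eq:value}
\frac12+(1+o(1))\sqrt{\frac{k}{\pi m}},
\end{equation}
and the linear attack attains this value.
\item[(b)] If $k\ge(1+\varepsilon)k_1$, then with probability $1-o(1)$ the only balanced labeling consistent with the view is $y$. In that case $\mu=x$ and the Bayesian attack has AUC $1$.
\item[(c)] Assume LWE. If $k\le(1-\varepsilon)k_2$, then every efficient contestant has expected AUC at most \eqref{eq:value}, and the linear attack attains this value. Every efficient estimate $g$ of $x$ has $\E\|g-x\|^2\ge m-(1+o(1))k$.
\end{itemize}
\end{theorem}

Between the thresholds, (b) and (c) give $\E\|g-\mu\|^2\ge(1-o(1))\E\|\mu\|^2$ for every efficient $g$. In that range, efficient approximate inference is asymptotically no closer to the posterior mean than the prior mean is.

\subsection{Example}
An exact score on a fully hidden test set has a standard deviation of order $n^{3/2}$ pairs, so it carries about $\frac32\log_2n$ bits. This accounts for $k_1$. We will construct rankings that look uniform but whose scores carry only about $\frac12\log_2n$ bits each, which accounts for $k_2$. Table~\ref{tbl} shows some other cases.

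\begin{table}[h]
\begin{center}
\begin{tabular}{l|l||c|c}
Hidden labels & Oracle & $k_1$ & $k_2$\\\hline
$m=n$ & exact & $2/3$ & $2$\\
$m=n$ & AUC rounded to about $n^{-3/2}$ & $1$ & $2$\\
$m=n^\alpha$ & exact & $2\alpha/(2+\alpha)$ & $2$
\end{tabular}
\end{center}
\caption{The thresholds in units of $m/\log_2m$. Between them, the labels are determined but cannot be found efficiently.}
\label{tbl}
\end{table}

We prove (b) first. Next we show that the linear attack is optimal against an oracle that adds a little noise. We then show that, in cases (a) and (c), the contestant cannot tell whether the noise was added. Throughout, $\gamma=\varepsilon/30$ and $m$ is sufficiently large. Note that $n$ is polynomial in $m$.

\section{Attack 1: Searching for the Only Satisfying Labeling}
We begin with a Fourier estimate for rank sums. Let $|\theta|_\circ$ be the distance from $\theta$ to $2\pi\Z$. Vectors indexed by the hidden examples are padded with zeros when necessary.

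\begin{lemma}\label{lem:fourier}
Let $v\in\mathbb R^n$ have $p$ disjoint pairs of indices $(i,i')$ with $|v_i-v_{i'}|=1$. Let $F(r)$ be a complex function with $|F|\le1$ that is unchanged when the ranks within any of these pairs are exchanged. Then, for uniform $r$ and an absolute constant $c>0$,
\[
\bigl|\E\,F(r)e^{\ii\theta\,r\cdot v}\bigr|\le\exp\bigl(-cp\min\{1,n^2|\theta|_\circ^2\}\bigr).
\]
\end{lemma}
\begin{proof}
Select any of the pairs, and condition on everything except the order of the ranks within the selected pairs. This bounds the left side by $\E\prod|\cos(\theta(r(i)-r(i'))/2)|$, where the product is over the selected pairs. We may therefore take $|\theta|\le\pi$. Put $\eta=\min\{1,n^2\theta^2\}$.

The average $A=\frac1n\sum_{\rho=1}^ne^{\ii\theta\rho}$ satisfies $|A|\le1-2c_0\eta$ for an absolute $c_0\in(0,1)$. For $|\theta|\le\pi/n$, this follows by applying $1-\cos\phi\ge2\phi^2/\pi^2$ to $|A|^2=n^{-2}\sum_{\rho,\rho'}\cos(\theta(\rho-\rho'))$. Otherwise, $|A|\le1/(n\sin\frac{\pi}{2n})\le1/\sqrt2$. Hence, for every rank $\rho_0$,
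\[
\sum_{\rho=1}^n\sin^2(\theta(\rho-\rho_0)/2)\ge c_0\eta n ,
\]
and each term is at most $\eta$.

Select $\min\{p,\lceil c_0n/4\rceil\}\ge c_0p/2$ pairs and expose their ranks in turn. Earlier pairs use at most $c_0n/2$ ranks, so the $\sin^2$ term of the next pair has conditional mean at least $c_0\eta/2$. Since $|\cos\phi|\le1-\frac12\sin^2\phi$, each factor has conditional mean at most $1-c_0\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $y$, and let $y'\ne y$ be balanced. Then $v=y-y'$ has $p$ entries equal to $1$ and $p$ equal to $-1$, for some $p\ge1$. The two labelings give the same report on $r$ only if $|r\cdot v|<\Delta$.

{\bf Case 1 ($p\le m^{1-\gamma}$)}: Exposing all but one of the $2p$ relevant ranks gives $P(|r\cdot v|<\Delta)\le2\Delta/(n-2p)\le\frac12$. There are at most $(m+1)^{2m^{1-\gamma}}=2^{o(k)}$ such $y'$, because $k=\Omega(m/\log m)$. So the probability that one of them matches all $k$ reports is $o(1)$.

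{\bf Case 2 ($p>m^{1-\gamma}$)}: Apply Lemma~\ref{lem:fourier} to $v/2$ and $2\theta$. By Fourier inversion, each value of $r\cdot v$ has probability $O(1/(n\sqrt p))$. Since $s/\Delta\ge\sqrt m$,
\[
P(|r\cdot v|<\Delta)=O(m^{\gamma/2}\Delta/s)\le(\Delta/s)^{1-2\gamma}.
\]
The probability that some such $y'$ matches all reports is at most $2^m\,2^{-(1-2\gamma)(1+\varepsilon)m}=o(1)$.
\end{proof}

\section{Attack 2: Averaging the Submissions}
Let $h=\lfloor n/m^\gamma\rfloor$, and let $\nu_1,\dots,\nu_k$ be independent and uniform on $\{-h,\dots,h\}$. The \emph{noisy oracle} reports $\langle V_j\rangle_{r_j}$, where $V_j=T_j+\nu_j$. We first compute the moments of the linear attack, run on the reports of either oracle.

\begin{lemma}\label{lem:moments}
Let $k\to\infty$ and $k=o(m)$. With or without noise,
\[
\E\,x\cdot\hat x=(1+o(1))k,\qquad \E\|\hat x\|^2=(1+o(1))k,\qquad
\E\max_w\,w\cdot\hat x=(1+o(1))\sqrt{km/\pi}.
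\]
The maximum is over the vectors $w$ in \eqref{eq:auc}, and sorting by $\hat x$ attains it.
\end{lemma}
\begin{proof}
Condition on $x$. The vectors $X_j=U_ja_j$ are then i.i.d., and $|U_j-a_j\cdot x|\le2(h+\Delta)/\sigma=o(1)$. The $a_{ji}$ are bounded and satisfy $\E\,a_{ji}a_{ji'}=\mathbb I[i=i']-1/n$. Given the ranks of one or two examples, the variance formula for sampling without replacement shows that $(a_j\cdot x)^2$ has conditional mean $m+O(1)$. Together with $\sum_ix_i=0$ and (F1), this gives
\[
\E X_{ji}=x_i+o(1),\qquad \E X_{ji}X_{ji'}=m\,(\mathbb I[i=i']+o(1)),\qquad \E X_{ji}^4=O(m^2).
\]
The first two claims follow, using $k^2/m=o(k)$.

For the third, note that $w\cdot\hat x=\frac1m\sum_{i<i'}\operatorname{sign}(\rho(i)-\rho(i'))(\hat x_i-\hat x_{i'})$. Its maximum is $\frac1m\sum_{i<i'}|\hat x_i-\hat x_{i'}|$, which sorting attains. By Lyapunov's theorem, $(\hat x_i-\hat x_{i'})/\sqrt{2k/m}$ tends to $N(0,1)$, and its second moment is bounded. Thus $\E|\hat x_i-\hat x_{i'}|=(2+o(1))\sqrt{k/(\pi m)}$, uniformly over $i\ne i'$.
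\end{proof}

The next proposition gives the matching upper bound for the noisy oracle, even if its reports are left unrounded.

\begin{proposition}\label{prop:noisy}
Let $k\to\infty$ with $k\le(1-\varepsilon)k_2$, and put $\tilde\mu=\E[x\mid R,V]$. Then $\E\|\tilde\mu\|^2\le(1+o(1))k$.
\end{proposition}
\begin{proof}
Entropies in this proof are in nats. Fix $\delta\in(0,\varepsilon/8)$. Let $S=\{1,\dots,\lfloor\delta m\rfloor\}$, $N=m-|S|$ and $\tau=\sigma\sqrt N/2$. Each value of $x_S$ has probability at most $\binom{N}{\lfloor N/2\rfloor}/\binom m{m/2}=O(2^{-|S|})$, so $H(x_S)\ge|S|\ln2-O(1)$. By symmetry, Pinsker's inequality and subadditivity of entropy,
\begin{equation}\label{eq:info}
\frac{|S|}{2m}\E\|\tilde\mu\|^2\le\sum_{i\in S}I(x_i;R,V)\le H(V\mid R)-H(V\mid R,x_S)+O(1).
\end{equation}
The variable $V_j-\frac12\sum_{i\le m}r_j(i)=\frac\sigma2a_j\cdot x+\nu_j$ has second moment $(1+o(1))\sigma^2m/4$. So (F3) gives $H(V\mid R)\le\frac k2\ln(2\pi e\sigma^2m/4)+o(k)$. We will show that
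\begin{equation}\label{eq:lower}
H(V\mid R,x_S)\ge\tfrac k2\ln(2\pi e\tau^2)-o(k).
\end{equation}
Then \eqref{eq:info} gives $\E\|\tilde\mu\|^2\le\frac k\delta\ln\frac1{1-\delta}+o(k)$, and letting $\delta\to0$ completes the proof.

Condition on a value of $x_S$ with $|\sum_{i\in S}x_i|\le m^{2/3}$. The other values have negligible probability, so it suffices to prove \eqref{eq:lower} uniformly under this conditioning. The rest of $x$ is now uniform on a subset of $\{\pm1\}^N$ of density $e^{-O(m^{1/3})}$. Let $(x',\nu')$ be an independent copy of $(x,\nu)$ with the same $x_S$, and let $V'$ be its noisy rank sums on the same $R$. Fix $L>0$, and put
\[
G_j=\frac1{\sqrt N}\sum_{i\notin S}a_{ji}x_i,\qquad \psi(g)=\min\{g^2/2,L\},\qquad \Psi=\sum_j\psi(G_j),
\]
where $i$ ranges over hidden examples. Define $G_j'$ from $x'$ in the same way, so that $V_j-V_j'=\tau(G_j-G_j')+\nu_j-\nu_j'$. Jensen's inequality, applied to the logarithm of $P(V\mid R)e^\Psi$, gives
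\begin{equation}\label{eq:jensen}
H(V\mid R)\ge\E\Psi-\ln\E\bigl[\mathbb I[V=V']e^\Psi\bigr]=\E\Psi+k\ln\tau-\ln\E\,\kappa(x,x')^k ,
\end{equation}
where $\kappa(x,x')=\tau\,\E\bigl[\mathbb I[V_1=V_1']e^{\psi(G_1)}\mid x,x'\bigr]$. We split the last expectation in \eqref{eq:jensen} according to the overlap $\omega=\frac1N\sum_{i\notin S}x_ix_i'$.

{\bf Case 1 ($|\omega|>1-\zeta$)}: For a small enough constant $\zeta=\zeta(\varepsilon)>0$, counting points in Hamming balls shows that this case has probability at most $2^{-(1-\varepsilon/4)m}$. The randomness of $\nu_1$ alone gives $\kappa\le e^L\tau/h\le2e^Lm^{1/2+\gamma}$. Since $k\le(1-\varepsilon)k_2$, we get $\kappa^k\le2^{(1-\varepsilon/2)m}$. The contribution is at most $2^{-\varepsilon m/4}$.

{\bf Case 2 ($(\ln m)^{-1/4}<|\omega|\le1-\zeta$)}: Whenever $|\omega|\le1-\zeta$, each of the four sign patterns $(x_i,x_i')$ occurs $\frac N4(1\pm\omega+o(1))=\Omega(m)$ times outside $S$. Pair examples of pattern $(1,1)$ with examples of pattern $(1,-1)$. Exchanging ranks within these pairs does not change $G_1$. So Lemma~\ref{lem:fourier} gives, for all real $\xi$ and $|\theta|\le\pi$,
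\begin{equation}\label{eq:dom}
\bigl|\E[e^{\ii\theta(V_1-V_1')+\ii\xi G_1}\mid x,x']\bigr|\le\exp\bigl(-\Omega(m)\min\{1,n^2\theta^2\}\bigr).
\end{equation}
Fourier inversion with $\xi=0$ gives $\kappa=O(1)$. By Hoeffding's inequality on the cube, this case has probability $\exp(-\Omega(m/\sqrt{\ln m}))$. Since $k=O(m/\ln m)$, its contribution obeys a bound of the same form.

{\bf Case 3 ($|\omega|\le(\ln m)^{-1/4}$)}: Along any sequence of such pairs $x,x'$, (F2) applied to linear combinations shows that $(G_1,G_1')$ tends to a pair of independent standard normals. Also $h/\tau\to0$. The finite measure $A\mapsto\tau P(V_1=V_1',\,G_1\in A\mid x,x')$ has Fourier transform
\[
\frac1{2\pi}\int_{-\pi\tau}^{\pi\tau}\E\bigl[e^{\ii u(V_1-V_1')/\tau+\ii\xi G_1}\mid x,x'\bigr]du
\ \longrightarrow\ \frac1{2\pi}\int_{\mathbb R}e^{-(u+\xi)^2/2-u^2/2}\,du .
\]
Here \eqref{eq:dom} bounds the integrand by $e^{-\Omega(u^2)}$ for $|u|\le\tau/n$, and makes the rest of the integral negligible. The limit is the Fourier transform of $\frac1{2\pi}e^{-g^2}dg$. By L\'evy's continuity theorem,
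\[
\kappa\ \longrightarrow\ \frac1{2\pi}\int e^{-g^2+\psi(g)}\,dg\le\frac1{\sqrt{2\pi}} .
\]
The convergence is uniform, because the sequence was arbitrary.

The three cases give $\E\kappa^k\le(1/\sqrt{2\pi}+o(1))^k$. By (F2), $\E\Psi/k$ tends to the mean of $\psi$ under $N(0,1)$, and this mean tends to $\frac12$ as $L\to\infty$. Substituting in \eqref{eq:jensen} proves \eqref{eq:lower}.
\end{proof}

\subsection{Tractability}
Between $k_1$ and $k_2$, the reports determine the labels, but after a perturbation of relative size less than $m^{-1/2}$ they reveal almost nothing about a typical label. Any advantage over the linear attack must therefore come from the low-order digits of the scores. The next two sections show that an efficient contestant cannot use those digits.

\section{Random Rankings Are Indistinguishable from Rankings that Leave Exponentially Many Satisfying Labelings}\label{sec:lossy}
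Call a distribution on $k$-tuples of rankings \emph{lossy} if the following holds for every shift $\nu\in\Z^k$. There is a list of at most $2^{(1-\varepsilon/2)m}$ vectors that contains $(\langle T_j+\nu_j\rangle_{r_j})_{j\le k}$, except with a probability that is negligible uniformly in $\nu$. The rankings are drawn independently of $y$. The list may depend on $\nu$ and on the coins that generate the rankings, but not on $y$.

If $k\le(1-\varepsilon)k_1$, then uniform rankings are already lossy. Indeed, by (F1) a list of size
\begin{equation}\label{eq:easylossy}
(2+2s\ln m/\Delta)^k\le2^{(1-\varepsilon)m+o(m)}
\end{equation}
suffices. Above $k_1$ we need a substitute.

\begin{proposition}\label{prop:lossy}
Assume LWE, and let $k\le(1-\varepsilon)k_2$. Some lossy distribution is indistinguishable from $k$ independent uniform rankings.
\end{proposition}
\begin{proof}
Put
\[
t=\lceil1/\gamma\rceil,\qquad d=\lceil m^\gamma\rceil,\qquad b=d^2,\qquad q=\lceil n/m^{5\gamma}\rceil,\qquad Q=q^t .
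\]
Then $Q\ge d$, and $Q$, $b$ and $n$ are polynomial in $d$. Let $m'$ be the largest multiple of $b$ that is at most $m-m/\ln m$. Divide the examples $1,\dots,m'$ into \emph{blocks} of size $b$.

{\bf The sampler}: Given a source of vectors in $\Z_Q^b$, we build a batch of $t$ rankings $r_1,\dots,r_t$, one block at a time. For each block $B$, some source vector $u$, indexed by $B$, will satisfy
\begin{equation}\label{eq:cong}
\sum_{\ell=1}^tq^{\ell-1}r_\ell(i)\equiv u_i\pmod Q\qquad\text{for all }i\in B.
\end{equation}
At the start of a block, each ranking has the same number $M\ge n-m'\ge n/\ln m$ of unused ranks. Put $K=\lfloor(1+\frac1{4b})M/q\rfloor$. Abort if, in some ranking, a residue class modulo $q$ contains more than $K$ unused ranks. Otherwise make the following \emph{attempt}.
\begin{quote}
Draw $u$ from the source. Go through the examples $i\in B$ and, for each, through $\ell=1,\dots,t$. Given $r_1(i),\dots,r_{\ell-1}(i)$, there is exactly one residue class modulo $q$ for $r_\ell(i)$ that makes \eqref{eq:cong} true modulo $q^\ell$. Draw $J$ uniformly from $\{1,\dots,K\}$. Let $r_\ell(i)$ be the $J$th smallest rank in that class that is currently unused in $r_\ell$. If there is no such rank, the attempt fails and all of its assignments are undone.
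\end{quote}
Repeat until an attempt succeeds, and abort after $m$ failures. After the last block, complete each ranking uniformly at random. Generate $\lceil k/t\rceil$ batches and keep the first $k$ rankings. After an abort, output identity rankings.

{\bf A uniform source gives uniform rankings}: Every valid assignment of unused ranks to the block arises from exactly one $u$ and one sequence of indices $J$. An attempt therefore produces it with probability $Q^{-b}K^{-bt}$. So a successful attempt is uniform among valid assignments. Since $b^2=o(M)$, the probability of success is at least
\[
\Bigl(\frac{M-b}{qK}\Bigr)^{bt}\ge\Bigl(\frac{1-b/M}{1+1/(4b)}\Bigr)^{bt}\ge2^{-t},
\]
and $m$ failures have negligible probability.

The sampler can thus be coupled to agree with independent uniform rankings until it aborts. In a uniform ranking, the unused ranks at the start of a block form a uniform $M$-subset. The number of them in a residue class has mean $\frac Mq(1+O(q/n))=\frac Mq(1+o(1/b))$. By Chernoff's inequality, it exceeds $K$ with probability
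\[
\exp\bigl(-\Omega(M/(qb^2))\bigr)=\exp\bigl(-\Omega(m^\gamma/\ln m)\bigr).
\]
A union bound shows that an abort has negligible probability.

{\bf An LWE source gives lossy rankings}: Now draw $C\in\Z_Q^{d\times b}$ once, and let the source produce $u=C^\top\lambda+z$ with fresh $\lambda,z$ each time. The sampler is efficient. Hence its output is still indistinguishable from uniform rankings, and an abort still has negligible probability. Except with negligible probability, all entries of all the vectors $z$ lie in $[-d,d]$. Fix coins for which this holds and no abort occurs.

Define the \emph{digest} of $y$ to consist of the vectors $Cy_B\bmod Q$ for all blocks $B$, together with the labels $y_i$ for $m'<i\le m$. Its length in bits is
\[
O\bigl((m/b)\,d\log Q+m/\ln m+b\bigr)=o(m).
\]
Consider one batch, and let $C^\top\lambda_B+z_B$ be the vector accepted for block $B$. Let $z\in\Z^m$ be the concatenation of the $z_B$, followed by zeros. Multiplying \eqref{eq:cong} by $y_i$ and summing gives
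\begin{equation}\label{eq:digest}
\sum_{\ell=1}^tq^{\ell-1}T_\ell\equiv z\cdot y+\sum_B\lambda_B\cdot(Cy_B)+\sum_{m'<i\le m}y_i\sum_{\ell=1}^tq^{\ell-1}r_\ell(i)\pmod Q .
\end{equation}
The digest determines the last two terms, and the same digest serves for every batch.

By (F1), outside a negligible set of $y$, the following holds in every batch: $z\cdot y$ lies in a fixed interval of length $2d\sqrt m\ln m$, and each $T_\ell$ lies in a fixed interval of length $2s\ln m$. So $z\cdot y$ has at most $m^{1/2+6\gamma}$ possible values. Given the digest, $z\cdot y$ and $T_1,\dots,T_{\ell-1}$, equation \eqref{eq:digest} determines $T_\ell$ modulo $q$. This leaves at most $1+2s\ln m/q\le m^{1/2+6\gamma}$ values for $T_\ell$.

The binary logarithm of the number of resulting vectors $(T_1,\dots,T_k)$ is therefore at most
\[
o(m)+\lceil k/t\rceil(t+1)(\tfrac12+6\gamma)\log_2m\le(1-\varepsilon)(1+\gamma)(1+12\gamma)m+o(m)\le(1-\varepsilon/2)m .
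\]
Shifting and rounding cannot enlarge this list.
\end{proof}

\section{The Contestant Cannot Tell Whether the Oracle Adds Noise}
We need a lemma in the spirit of the leftover hash lemma \cite{HILL}. A rank sum is not independent of its ranking, even when many labelings remain possible. However, its conditional distribution is smooth.

\begin{lemma}\label{lem:smooth}
Let $y$ be uniform on any set of at least $2^{\varepsilon m/4}$ balanced labelings. Let $r$ be a uniform ranking and $\nu$ uniform on $\{-h,\dots,h\}$, with $y,r,\nu$ independent. Then the total variation distance between $(r,T)$ and $(r,T+\nu)$ is $O(m^{-1-2\gamma}\ln m)$, uniformly over such sets.
\end{lemma}
\begin{proof}
Let $P_r$ be the probability mass function of $T$ given $r$. Let $D_r(v)=P_r(v+1)-2P_r(v)+P_r(v-1)$ be its second difference. For an independent copy $y'$ of $y$, we have $\E|\widehat{P_r}(\theta)|^2=\E\,e^{\ii\theta\,r\cdot(y-y')}$.

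For a small constant $\zeta>0$, the Hamming distance between $y$ and $y'$ lies in $[\zeta m,(1-\zeta)m]$ except with probability $2^{-\Omega(m)}$. In that event, $y-y'$ has at least $\zeta m/2$ ones and at least $\zeta m$ zeros. Lemma~\ref{lem:fourier} and Parseval's identity give
\[
\E\|D_r\|_2^2\le\int_{-\pi}^\pi\theta^4\bigl(e^{-\Omega(s^2\theta^2)}+2^{-\Omega(m)}\bigr)d\theta=O(s^{-5}).
\]
By (F1), the expected mass of $P_r$ outside a fixed interval of length $2s\ln m$ is negligible. The Cauchy--Schwarz inequality on that interval then gives $\E\|D_r\|_1=O(s^{-2}\ln m)$. For an integer $j\ge1$,
\[
P_r(v+j)-2P_r(v)+P_r(v-j)=\sum_{|i|<j}(j-|i|)\,D_r(v+i),
\]
and the weights sum to $j^2$. Since $\nu$ is symmetric, adding it changes $P_r$ by at most $h^2\|D_r\|_1$ in $\ell_1$ norm. Finally, $h^2/s^2\le m^{-1-2\gamma}$.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $\phi(\mathrm{view},x_i)$ take values in $[-4,4]$. Replacing the oracle by the noisy oracle changes $\E\phi$ by $o(k/m)$ in each of the following situations:
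\begin{itemize}
\item[(i)] $k\le(1-\varepsilon)k_1$;
\item[(ii)] LWE holds, $k\le(1-\varepsilon)k_2$, and $\phi$ is efficient.
\end{itemize}
\end{proposition}
\begin{proof}
Add the noise to one report at a time. It suffices to show that step $j$ changes $\E\phi$ by $o(1/m)$.

In the two experiments compared at step $j$, take all rankings other than $r_j$ from a lossy distribution, and keep $r_j$ uniform and independent of them. In situation (i) they are already of this form, by \eqref{eq:easylossy}. In situation (ii) we use Proposition~\ref{prop:lossy}. Given those rankings, a circuit can draw $y$, $r_j$ and the noise itself and evaluate $\phi$, so the substitution changes each expectation negligibly. This is uniform in $i$ and $j$, since the worst indices can be wired into the circuit.

Now condition on the other rankings, their noise values, their reports, and $x_i$. The labeling $y$ is then uniform on the set of balanced labelings consistent with these data. For fixed rankings and noise, these sets partition the balanced labelings. Consider the sets that have size below $2^{\varepsilon m/4}$ and whose reports agree with a vector on the list. Together they contain at most $2\cdot2^{(1-\varepsilon/2)m}\cdot2^{\varepsilon m/4}$ labelings, a negligible fraction of $\binom m{m/2}$. So, except with negligible probability, Lemma~\ref{lem:smooth} applies to $(r_j,T_j)$. It bounds the change in $\E\phi$ by $O(m^{-1-2\gamma}\ln m)=o(1/m)$.
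\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
First suppose that the oracle is noisy. Every estimate $g$ then satisfies
\begin{equation}\label{eq:mse}
\E\|g-x\|^2\ge m-\E\|\tilde\mu\|^2\ge m-(1+o(1))k
\end{equation}
by Proposition~\ref{prop:noisy}. That proposition and Lemma~\ref{lem:moments} also give
\begin{equation}\label{eq:close}
\E\|\tilde\mu-\hat x\|^2=\E\|\tilde\mu\|^2-2\,\E\,x\cdot\hat x+\E\|\hat x\|^2=o(k).
\end{equation}
The vector $w$ of any contestant has $\|w\|\le\sqrt m$, so
\[
\E\,w\cdot x=\E\,w\cdot\tilde\mu=\E\,w\cdot\hat x+o(\sqrt{km}).
\]
By Lemma~\ref{lem:moments} and \eqref{eq:auc}, the contestant's expected AUC is at most \eqref{eq:value}, and the linear attack attains that value.

Now remove the noise. Apply Proposition~\ref{prop:transfer} to $\phi=w_ix_i$ and average over $i$. The expected AUC changes by $o(k/m)=o(\sqrt{k/m})$, which proves the claims about the AUC in both (a) and (c).

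Next, clip $g$ to $[-1,1]^m$, which cannot increase its error, and take $\phi=(g_i-x_i)^2$. This shows that the bound $\E\|g-x\|^2\ge m-(1+o(1))k$ of \eqref{eq:mse} also holds without noise, and completes (c).

In case (a) we may take $g=\mu$, defined to be $0$ on impossible views. Since $\E\|\mu-x\|^2=m-\E\|\mu\|^2$, we get $\E\|\mu\|^2\le(1+o(1))k$. Expanding as in \eqref{eq:close} gives $0\le\E\|\mu-\hat x\|^2=\E\|\mu\|^2-k+o(k)$. Both remaining claims follow.
\end{proof}

\section{A Gap Remains for Adaptive Contestants}
Real contestants train classifiers and choose their submissions in the light of earlier scores. The sampler of Section~\ref{sec:lossy} needs randomness only in the fine order of a ranking, so it applies in this setting too.

Let all $n$ labels be hidden. Draw them from any efficiently samplable distribution with entropy $H$ bits under which both classes are present, and make $n_1$ public. The prior could, for example, come from a trained classifier, as in \cite{W16}. Let $W$ divide $n$. In each round, the contestant adaptively arranges the examples into $n/W$ ordered \emph{tiers} of size $W$. Ties within each tier are broken uniformly at random. The contestant then sees the resulting ranking and its exact AUC.

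\begin{theorem}\label{thm:adaptive}
Assume LWE. Fix $\beta\in[0,\frac12)$ and $\varepsilon\in(0,1)$, and let $W\ge n^{1-\beta}$. If $(1+\beta)k\log_2n\le H-\varepsilon n$, then for large $n$ every efficient contestant who guesses the labels after $k$ rounds gets at least $c_\varepsilon n$ of them wrong in expectation, where $c_\varepsilon>0$ depends only on $\varepsilon$.
\end{theorem}
\begin{proof}
Generate each ranking by the sampler with $m=n$, $t=1$ and $Q=q=\lceil W/n^{5\gamma}\rceil\ge d$, with two changes. First, form the blocks from a secret uniform ordering of the examples, drawn once for the whole game. Second, let each example draw from the unused ranks of its own tier. The numbers $M$ and $K$ and the abort test are now computed within each tier. We also abort if a tier has $M<W/(2\ln n)$. An abort ends the game.

With a uniform source, all valid assignments of a block are again equally likely, and each attempt succeeds with probability at least $\frac12$. Until an abort, the game can therefore be coupled with the real one. In the real game the secret ordering is independent of the rankings. So the unused ranks at the start of a block form a uniform subset of $\{1,\dots,n\}$ of size at least $n/\ln n$. By Chernoff's inequality, its intersection with each tier, and with each residue class in a tier, is within a factor $1\pm\frac1{20b}$ of its mean, except with probability $\exp(-\Omega(n^\gamma/\ln n))$. Since $q/W=o(1/b)$, an abort has negligible probability. The whole game is efficient, so switching to the LWE source changes the expected number of errors negligibly.

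Fix all coins and source vectors in advance, with all noise entries in $[-d,d]$. These are independent of $y$. Each ranking is now a function of $n_1$ and the earlier scores. Reveal $n_1$ and the digest, which take $o(n)$ bits. In round $j$, reveal in turn the two numbers
\[
z_j\cdot y\qquad\text{and}\qquad (r_j-z_j)\cdot y/q ,
\]
where $z_j$ is the concatenated noise vector of that round. Together they determine the score. By \eqref{eq:digest}, each lies in a translate of $\Z$ that is known from the past. Each has the form $v\cdot y$, where $v$ is known from the past and $\|v\|\le D\sqrt n$. Here $D=d$ for the first number and $D=2n^{\beta+5\gamma}$ for the second.

Let $p$ and $p'$ be the posterior means of $y$ before and after one of these numbers is revealed, and put $\delta=\E\|p'-p\|^2$. Since $v\cdot y=v\cdot p'$, the expected conditional variance of the number is $\E(v\cdot(p'-p))^2\le D^2n\delta$. By (F3), its conditional entropy is at most
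\[
\log_2(D\sqrt n)+\tfrac12\log_2(2\pi e(1+\delta)).
\]
The posterior means form a martingale, so the $2k$ values of $\delta$ sum to at most $n/4$. By concavity and $k\le n/\log_2n$, the total entropy revealed is at most
\[
(1+\beta+6\gamma)k\log_2n+O\bigl(k\log(2+n/k)\bigr)+o(n)\le H-\varepsilon n/2 .
\]
Thus $y$ keeps at least $\varepsilon n/2$ bits of conditional entropy. Fano's inequality, applied to each label, shows that the binary entropy of the expected fraction of errors is at least $\varepsilon/2$.
\end{proof}

For uniform balanced labels, an efficient contestant therefore needs $(1-o(1))\,n/((1+\beta)\log_2n)$ rounds to recover almost all labels. An unbounded contestant can choose the tiers at random and, by Theorem~\ref{thm:main}(b), needs only $(\frac23+o(1))\,n/\log_2n$. The second number is smaller for every $\beta<\frac12$.

\section{Conclusion}
Assuming LWE, we have located the point at which Bayesian inference from random AUC scores becomes intractable. The number of satisfying labelings is a misleading guide to it. Inference is easy to approximate while exponentially many labelings remain, and it becomes hard when only one is left.

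For organizers, the low-order digits of the scores of random submissions can disclose the whole test set and still be useless to an efficient contestant. The real threat in this range is the linear attack. Rounding the number of correctly ordered pairs by $o(n)$ does not reduce its leading-order gain.

Our results have limits. They are asymptotic, and they do not restrict a contestant who controls every rank exactly. We also have not located the upper end of the hard phase. With exact scores it ends by $k=3m$: if a nonzero $v\in\mathbb R^m$ has zero sum, exchanging two ranks shows that $r\cdot v\ne0$ with probability at least $\frac12$, so Gaussian elimination then recovers $y$ with high probability. What happens between $2m/\log_2m$ and $3m$ scores remains open.

\end{document}
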